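# A criterion for correctness of the Dirichlet problem in a convex cylinder for elliptic equations whose degeneration depends on one variable

Claude

*Autonomous unpublished manuscript*

**Annotation.** In a cylinder over a bounded convex domain of $\mathbb R^n$ we consider equations whose principal symbol is comparable with $\tau^2+K(t)\xi\cdot\xi$. The continuous nonnegative matrix $K(t)$ may degenerate on any set of levels and may be unbounded near the bases. The coefficients are locally Hölder, and smooth in $x$ near interior points of degeneration. The lower-order coefficients are bounded, $c\le0$, and the drift is subordinate to $K$ away from the bases. We prove that the Dirichlet problem has a classical solution for all continuous data if and only if $K$ satisfies three explicit integral conditions. For smooth coefficients, two of these conditions characterize hypoellipticity.

**Keywords:** Dirichlet problem, degeneration, cylindrical domain, classical solution, hypoellipticity.

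## 1. Introduction

The basic theory of boundary value problems for degenerate elliptic equations is contained in [1], [2]. Aldashev [3] obtained unique classical solvability of the Dirichlet problem in a circular cylinder for equations with principal part $k_1(t)u_{x_1x_1}+k_2(t)u_{x_2x_2}+u_{tt}$. There the $k_i$ are bounded and vanish at most on the lower base, and the data are $C^2$ on each face. Degeneration of both type and order is treated in [4].

If the equation also degenerates inside the domain, Schauder theory is unavailable. Both the interior smoothness and the attainment of the lateral data then become problems. Sufficient conditions for solvability were given by Bony [5], Bell and Mohammed [6], and Rios, Sawyer and Wheeden [7].

Interior smoothness under infinite degeneration was studied by Fediĭ [8], Kusuoka and Stroock [9], Morimoto [10] and Hoshiro [11]. Koike [12] found a criterion for two diagonal coefficients that are monotone on each side of an isolated zero. For such diagonal operators with more general zeros, Morimoto and Morioka [13] introduced conditions on averages over intervals. Particular nondiagonal operators were treated by Morimoto [14], and Christ [16] gave a criterion for the Kohn Laplacian on three-dimensional tubes. Korobenko and Sawyer [17], developing [15], proved that a Koike-type condition is sufficient for matrices comparable with diagonal ones, under further differential inequalities on the entries. They proved necessity for diagonal matrices with monotone entries. Their degeneration may depend on several variables, which is not allowed here.

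The present paper gives a necessary and sufficient condition for classical solvability with all continuous data, under assumptions (A)–(C) below. The model matrix $K(t)$ need not be diagonal or monotone, and its determinant may vanish identically.

Several ingredients come from earlier work. Condition (II) below is a matrix form of the conditions in [12], [13], and condition (III) is of the classical Keldysh–Feller type. Logarithmic estimates and weights of variable order follow [10], [15]. Lemma 3 uses Otelbaev's averaging [18] and the Hardy weight built from two positive solutions [19]. Necessity is proved by explicit subsolutions, which express the concentration effect found probabilistically in [9].

## 2. Statement of the problem and result

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded convex domain, and let $D=\Omega\times(0,\beta)$. In $D$ consider the equation
$$Lu\equiv u_{tt}+2\sum_i h_iu_{x_it}+\sum_{i,j}k_{ij}u_{x_ix_j}+\sum_i a_iu_{x_i}+bu_t+cu=0. \tag{1}$$
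All coefficients are real functions of $(x,t)$, and $k=(k_{ij})$ is symmetric.

Let $K(t)$ be a continuous nonnegative definite symmetric $n\times n$ matrix on $(0,\beta)$. Put
$$\kappa=\operatorname{tr}K,\qquad |\xi|_t^2=K(t)\xi\cdot\xi,\qquad |(\xi,\tau)|_t^2=|\xi|_t^2+\tau^2 .$$
We write $\nabla$ for the gradient in $x$ and $\partial=(\nabla,\partial_t)$. The assumptions are as follows.

**(A)** The coefficients belong to $C^\alpha_{\rm loc}(D)$ for some $\alpha\in(0,1)$. The functions $a,b,c$ are bounded, $c\le0$, and for some $\nu\in(0,1]$
$$\nu|(\xi,\tau)|_t^2\le \tau^2+2\tau\,h\cdot\xi+k\xi\cdot\xi\le\nu^{-1}|(\xi,\tau)|_t^2\quad\text{in }D. \tag{2}$$

**(B)** For every segment $J\subset(0,\beta)$ we have $|a\cdot\xi|^2\le C_J|\xi|_t^2$ on $\Omega\times J$.

**(C)** Near each point $(x,t)\in D$ with $\det K(t)=0$, the coefficients have continuous $x$-derivatives of all orders.

**Problem D.** Given $g\in C(\partial D)$, find a solution $u\in C(\overline D)\cap C^2(D)$ of (1) with $u=g$ on $\partial D$.

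A segment always means a compact interval of positive length. For a segment $I$, let $3I$ be the concentric segment of triple length. We introduce three conditions.

**(I)** $\det\int_IK\,dt>0$ for every segment $I\subset(0,\beta)$.

**(II)** For every segment $J\subset(0,\beta)$, uniformly over $I\subset J$,
$$\Big(|I|\int_I\kappa\,dt\Big)^{1/2}\,\log\det\int_{3I}K\,dt\longrightarrow0\qquad\text{as }|I|\to0 .$$

**(III)** $\int_0^\beta t(\beta-t)\kappa(t)\,dt<\infty$.

**Theorem 1.** *Assume (A)–(C). Problem D is solvable for every $g\in C(\partial D)$ if and only if (I)–(III) hold. The solution is unique, and $\max|u|\le\max|g|$.*

**Theorem 2.** *Assume (A), (B), and let the coefficients belong to $C^\infty(D)$. Then $L$ is hypoelliptic in $D$ if and only if (I) and (II) hold.*

The necessity in Theorem 1 concerns solvability for all continuous data. It is not asserted for smoother classes of data.

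We note three special cases.

1. If $K>0$ on $(0,\beta)$, then (B), (C), (I) and (II) hold automatically under (A). If $K$ is bounded, (III) holds. Thus Theorem 1 contains the theorem of [3].

2. If $K$ is a scalar function $k_0(t)$ times the identity, then (II) follows from (I). Condition (I) says only that $k_0$ does not vanish on a whole interval.

3. The equation $u_{tt}+(\partial_{x_1}+\gamma(t)\partial_{x_2})^2u=0$, with $\gamma\in C^\alpha[0,\beta]$, is nowhere elliptic. Here
$$\det\int_IK\,dt=\tfrac12\iint_{I\times I}(\gamma(t)-\gamma(s))^2\,dt\,ds .$$
For $|I|\le1$ this lies between $c_0(\operatorname{osc}_I\gamma)^{2+2/\alpha}$ and $(\operatorname{osc}_I\gamma)^2$. So Problem D is solvable for all $g$ exactly when $|I|\log\operatorname{osc}_I\gamma\to0$ as $|I|\to0$, locally uniformly in $(0,\beta)$.

## 3. Proof of the theorems

Put $B=\sup|b|$ and $L_\varepsilon=L+\varepsilon\Delta_x$ for $0\le\varepsilon\le1$. Let
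$$\Lambda(I)=|I|\int_I\kappa\,dt,\qquad \lambda(I)=\text{the least eigenvalue of }\int_{3I}K\,dt .$$
For short $I\subset J$ we have $\Lambda(I)\le C|I|^2$ and $\lambda(I)^n\le\det\int_{3I}K\le\lambda(I)\le1$. Hence, under (I), condition (II) means that $\Lambda(I)\log^2\lambda(I)\to0$.

### 3.1. Uniqueness

**Lemma 1.** *Let $G\subset D\cap\{t_0<t<t_1\}$ be open, where $0\le t_0<t_1\le\beta$. If $w\in C(\overline G)\cap C^2(G)$ and $L_\varepsilon w\ge-\eta$ with $\eta\ge0$, then*
$$w\le\max_{\partial G}w^++C\eta\,(t_1-t_0).$$
*The constant depends only on $\beta$, $B$ and $\sup|c|$.*

*Proof.* For large $M$ we have $L_\varepsilon(e^{Mt}-e^{Mt_1})\ge1$. If $\eta'>\eta$, the function $w+\eta'(e^{Mt}-e^{Mt_1})$ is a strict subsolution, so it has no positive interior maximum. Let $\eta'\to\eta$. ∎

This gives the uniqueness and the estimate in Theorem 1.

### 3.2. Boundary values

We use [20, Theorem 6.13]. It states that the Dirichlet problem with continuous data is classically solvable in a bounded domain with the exterior sphere property, provided the operator is strictly elliptic, has bounded locally $C^\alpha$ coefficients, and has $c\le0$.

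Extend $g$ continuously to $\overline D$. For small $\varepsilon>0$, let $u_\varepsilon$ solve $L_\varepsilon u_\varepsilon=0$ in the convex domain $D_\varepsilon=\Omega\times(\varepsilon,\beta-\varepsilon)$ with boundary values $g$. Set $u_\varepsilon=g$ on $\overline D\setminus D_\varepsilon$. Then $|u_\varepsilon|\le\max_{\overline D}|g|$.

**Lemma 2.** *Assume (I) and (III). For each $P\in\partial D$ and $\eta>0$ there is a neighbourhood of $P$, independent of $\varepsilon$, in which $|u_\varepsilon-g|\le3\eta$.*

*Proof.* By Lemma 1 and uniform approximation, we may assume that $g$ is a polynomial. Then $v=u_\varepsilon-g$ vanishes on $\partial D_\varepsilon$, and
$$|v|\le M_0,\qquad |L_\varepsilon v|\le M_0(1+\kappa)\quad\text{in }D_\varepsilon,$$
with $M_0>0$ independent of $\varepsilon$.

For $0<t\le\beta/2$ put
$$\omega(t)=\int_0^t\!\int_s^{\beta/2}e^{B(r-s)}(1+\kappa(r))\,dr\,ds .$$
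By (III), $\omega$ is finite and $\omega(+0)=0$. Also $L_\varepsilon\omega\le\omega''+B\omega'=-(1+\kappa)$. Lemma 1 gives $|v|\le C\omega(t)$ for $t\le\beta/2$. The upper base is treated in the same way. This proves the lemma for both closed bases.

Now let $P=(x_0,t_0)$ with $x_0\in\partial\Omega$ and $0<t_0<\beta$. Choose $J=[t_1,t_2]\subset(0,\beta)$ with $t_1<t_0<t_2$ such that $|v|\le\eta$ for $t\notin(t_1,t_2)$. By convexity there is a unit vector $e$ with $y=e\cdot(x-x_0)>0$ in $\Omega$.

By (I), the open set $\{t:|e|_t>0\}$ is dense. Divide $J$ into segments of length at most $\delta$. In each of them place a continuous nonnegative bump, compactly supported in this open set, whose integral equals the length of the segment. The sum $\rho$ of these bumps satisfies $|\int_{t_1}^t(\rho-1)|\le\delta$ on $J$. If $B\delta\le\frac12$, the function
$$\psi(t)=\delta\beta+\int_{t_1}^t\!\int_{t_1}^s(\rho(r)-1)\,dr\,ds$$
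satisfies $0\le\psi\le2\delta\beta$ and $L_\varepsilon\psi\le\rho-\frac12$.

Let $\chi=1-\exp(-\mu y)$. For $t\in J$ and $0<y<1/\mu$, (2) and (B) give
$$L_\varepsilon\chi\le \exp(-\mu y)\big(-\nu\mu^2|e|_t^2+\mu\sqrt{C_J}\,|e|_t\big)\le-\frac\nu6\mu^2|e|_t^2+\frac{C_J}{2\nu}.$$
Put $w=\eta+2M_0\chi+M_1\psi$, where $M_1=2M_0(1+\max_J\kappa+C_J/\nu)$. Choose $\delta$ so small that also $2M_1\delta\beta\le\eta$. Then choose $\mu$ so large that $M_1\rho\le\frac13M_0\nu\mu^2|e|_t^2$ on $J$.

In $G=D_\varepsilon\cap\{t_1<t<t_2,\ y<1/\mu\}$ we now have $L_\varepsilon w\le-M_0(1+\kappa)$. On $\partial G$ we have $w\ge|v|$, since $2\chi\ge1$ when $y=1/\mu$. Therefore $|v|\le2\eta+2M_0\mu y$ in $G$. None of the parameters depends on $\varepsilon$. ∎

### 3.3. A one-dimensional inequality

**Lemma 3.** *Assume (I) and (II). Let $J\subset(0,\beta)$ be a segment and $\delta>0$. For all sufficiently large $|\xi|$ and all $\varphi\in H_0^1(J)$,*
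$$\int(1+\kappa\log^2|\xi|)|\varphi|^2\,dt\le\delta\int\big(|\varphi'|^2+|\xi|_t^2|\varphi|^2\big)\,dt. \tag{3}$$

*Proof.* We may take $\varphi$ real and extend it by zero. Put $V(t)=|\xi|_t^2$, and fix a segment $J'\subset(0,\beta)$ containing $J$ in its interior.

By (I) and compactness, $\int_{t-r}^{t+r}V\ge c(r)|\xi|^2$ for $t\in J$ and small $r$, with $c(r)>0$. So for large $|\xi|$, every $t\in J$ is the centre of a segment $I$ with
$$3I\subset J',\qquad |I|\int_{3I}V\,dt=1. \tag{4}$$
The lengths of these segments tend to zero uniformly as $|\xi|\to\infty$. Finitely many of them cover $J$ with multiplicity at most two.

For $f\in H^1(3I)$ we have $\min_{3I}f^2\le|I|\int_{3I}Vf^2$ and $(\operatorname{osc}_{3I}f)^2\le3|I|\int_{3I}f'^2$. Hence
$$\max_{3I}f^2\le4|I|\int_{3I}(f'^2+Vf^2)\,dt. \tag{5}$$

Let $y_+$ and $y_-$ solve $y''=Vy$ with value $1$ and zero derivative at the left and the right end of $J'$, respectively. Both are positive. Put $p=y_+'/y_+$, $q=-y_-'/y_-$ and $W=p+q$.

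For $s\in I$, let $f=y_+/y_+(s)$ to the left of $s$ and $f=y_-/y_-(s)$ to the right. Integration by parts gives $\int_{J'}(f'^2+Vf^2)=W(s)$. By (5),
$$W\ge\frac1{4|I|}\quad\text{on }I. \tag{6}$$

The function $\sigma=(p-q)/2$ satisfies $\sigma'+\sigma^2=V-W^2/4$. Expanding $\int(\varphi'-\sigma\varphi)^2\ge0$, we obtain
$$\int W^2\varphi^2\,dt\le4\int(\varphi'^2+V\varphi^2)\,dt. \tag{7}$$

By (6),
$$\max_I\varphi^2\le\frac2{|I|}\int_I\varphi^2+2|I|\int_I\varphi'^2\le32|I|\int_I(\varphi'^2+W^2\varphi^2).$$
Consequently
$$\int_I(1+\kappa\log^2|\xi|)\varphi^2\le32\big(|I|^2+\Lambda(I)\log^2|\xi|\big)\int_I(\varphi'^2+W^2\varphi^2).$$
By (4), $|I|\lambda(I)|\xi|^2\le1$, so $2\log|\xi|\le|\log\lambda(I)|+|\log|I||$. Condition (II) on $J'$ and the bound $\Lambda(I)\le C|I|^2$ show that the factor in front of the last integral tends to zero uniformly. Summing over the cover and using (7) gives (3). ∎

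### 3.4. Interior regularity

**Lemma 4.** *Assume (I) and (II). Suppose that near $P_0=(x_0,t_0)\in D$ the coefficients and a function $f$ are continuous together with all their $x$-derivatives. Suppose that there $Lu=f$, and that $u$ and $u_t$ belong locally to $L^2_tH_x^{-N}$ for some $N\ge0$. Then $u$, $u_t$, $u_{tt}$ and all their $x$-derivatives are continuous near $P_0$.*

*Proof.* We may assume that $u$ and $f$ are real.

*Step 1. Localization.* Take a short segment $J$ centred at $t_0$. Choose a smooth map of $\mathbb R^n$ into a small ball about $x_0$ which is the identity near $x_0$ and constant outside a compact set. Substitute this map for $x$ in the coefficients. We may then assume that (2) and (B) hold on $\mathbb R^n\times J$, and that all $x$-derivatives of the coefficients are bounded there. Below, $\|\cdot\|$ is the norm in $L^2(\mathbb R^n\times J)$.

By (2),
$$|k\xi\cdot\eta|\le\nu^{-1}|\xi|_t|\eta|_t,\qquad |h\cdot\xi|\le\nu^{-1}|\xi|_t. \tag{8}$$
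Apply Landau's inequality $\|\nabla\phi\|_\infty^2\le C\|\phi\|_\infty\|\nabla^2\phi\|_\infty$ to $\phi=k(\cdot,t)\xi\cdot\eta$. It gives $|\nabla\phi|^2\le C|\xi|_t|\eta|_t|\xi||\eta|$, and therefore
$$|(k(x,t)-k(y,t))\xi\cdot\eta|\le C|x-y|\big(|\xi|_t|\eta|+|\xi||\eta|_t\big). \tag{9}$$
Write
$$Lu=u_{tt}+\operatorname{div}(k\nabla u+2hu_t)+a'\cdot\nabla u+b'u_t+cu, \tag{10}$$
where $a_j'=a_j-\sum_i\partial_{x_i}k_{ij}$ and $b'=b-2\operatorname{div}h$. By (9) and (B), $|a'|\le C\sqrt\kappa$.

Let $v=\zeta u$, where $\zeta$ is a cutoff with small support that equals $1$ on an open box $U\ni P_0$. Put $F=Lv=\zeta f+[L,\zeta]u$. After increasing $N$ and using the equation, we have $v,v_t,v_{tt},F\in L^2_tH_x^{-N}$.

*Step 2. Weights.* The set $\{\kappa>0\}$ is open and dense. Hence there is $\theta=\theta_1(x)\theta_2(t)\in C_0^\infty(U)$ such that $0\le\theta\le1$, $\theta=1$ on a box $U'\ni P_0$, and $\operatorname{supp}\theta_2'\subset\{\kappa>0\}$. Then $|\partial\theta|_t\le C\sqrt\kappa$.

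Fix $s>0$; from now on constants may depend on $s$. Put $m=(s+N)\theta-N$ and $\omega_j=2^{jm}$. Then
$$|\partial\omega_j|\le Cj\,\omega_j,\qquad|\partial\omega_j|_t\le Cj\sqrt\kappa\,\omega_j. \tag{11}$$

Let $1=\sum_{j\ge0}P_j$ be a standard Littlewood–Paley decomposition in $x$, with real even symbols supported in $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. Put $v_j=P_jv$ and
$$X_j=\big\|\omega_j|\partial v_j|_t\big\|,\qquad Y_j=\big\|(1+j\sqrt\kappa)\,\omega_jv_j\big\|.$$
For some $M>0$ we have the a priori bound $X_j+Y_j\le C2^{Mj}$. We shall prove that both sequences are bounded. We call a quantity *negligible* if it is $O(2^{-rj})$ for every $r$.

For $|i-j|\le3$,
$$\omega_j(x,t)\le C(1+2^j|x-y|)^{2(s+N)}\omega_i(y,t).$$
When $|x-y|\le2^{-j/2}$, this holds because $m$ is Lipschitz. Otherwise it holds because $\operatorname{osc}m\le s+N$. Schur's test now gives the following fact.

**(S)** An integral operator in $x$ whose kernel is $O(2^{jn}(1+2^j|x-y|)^{-r})$ for every $r$ maps $L^2(\omega_i^2)$ to $L^2(\omega_j^2)$, uniformly in $t$ and in $i,j$ with $|i-j|\le3$.

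Since $v_j$ has spectrum in $|\xi|\le2^{j+1}$, (S) implies
$$\|\omega_j\nabla^lv_j\|\le C_l2^{jl}Y_j,\qquad\|\omega_j\nabla^l\partial_tv_j\|\le C_l2^{jl}X_j. \tag{12}$$

*Step 3. Estimate of $Y_j$.* We have $|\nabla^l\omega_j|\le C_lj^l2^{js}$. So $\omega_j-\sum_{i\le j-3}P_i\omega_j$ is negligible in the maximum norm. It follows that the part of $z=\omega_jv_j$ with spectrum in $|\xi|<2^{j-2}$ is negligible in $L^2$.

For $|\xi|\ge2^{j-2}$ apply (3) to $\hat z(\xi,\cdot)$. By Plancherel's theorem and (11),
$$Y_j\le o(1)\big\||\partial z|_t\big\|+C\le o(1)(X_j+CY_j)+C .$$
Thus
$$Y_j\le o(1)X_j+C\qquad(j\to\infty). \tag{13}$$

*Step 4. Estimate of $X_j$.* Put $\Psi=\omega_j^2v_j$. By (11) and (12),
$$\|\omega_j^{-1}\nabla\Psi\|\le C2^jY_j,\qquad\big\|\omega_j^{-1}|\nabla\Psi|_t\big\|\le X_j+CY_j. \tag{14}$$
Apply $P_j$ to $Lv=F$, multiply by $-\Psi$ and integrate, using (10):
$$\int\Big[\partial_tv_j\,\Psi_t+P_j(k\nabla v+2hv_t)\cdot\nabla\Psi-P_j(a'\cdot\nabla v+b'v_t+cv)\Psi\Big]=-\int P_jF\,\Psi. \tag{15}$$

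The right side is $O(Y_j)$, because $\|\omega_jP_jF\|\le C$. Indeed, $\omega_j=2^{-jN}$ outside $\operatorname{supp}\theta$. On $\operatorname{supp}\theta$ the function $P_jF$ is negligible in $L^2$, since $F$ is smooth in $x$ on $U$.

On the left side move $P_j$ through the coefficients, and set the commutators aside for the moment. The principal terms in which $\omega_j$ is not differentiated give at least $\nu X_j^2$. The other principal terms are $O(X_jY_j)$ by (8) and (11). The terms with $b'$ and $c$ are $O(X_jY_j+Y_j^2)$. Since $|a'|\le C\sqrt\kappa$, the remaining term satisfies
$$\Big|\int\omega_j^2v_j\,a'\cdot\nabla v_j\Big|=\frac12\Big|\int\operatorname{div}(\omega_j^2a')\,v_j^2\Big|\le CY_j^2 .$$

In the commutators substitute $v=\sum v_i$. If $|i-j|>3$, only frequencies of the coefficients of size at least $2^{\max(i,j)-2}$ contribute. Such a term is therefore $O(2^{-r\max(i,j)})$ for every $r$, and the sum of these terms is $O(1)$.

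Let $|i-j|\le3$. The commutator of $P_j$ with a coefficient $d$ has kernel $p_j(x-y)(d(y,t)-d(x,t))$, where $p_j$ is the kernel of $P_j$. Fact (S) applies to $2^j|x-y||p_j(x-y)|$. For the coefficient $k$, use (9) with $\xi=\nabla v_i(y,t)$ and $\eta=\nabla\Psi(x,t)$. By (12) and (14), its contribution is at most
$$C2^{-j}\big(X_i\cdot2^jY_j+2^jY_i\,(X_j+Y_j)\big).$$
The coefficient $h$ contributes at most $C2^{-j}X_i\cdot2^jY_j$. The coefficients $a',b',c$ contribute at most $C(X_i+Y_i)Y_j$.

Let $X_j^*$ and $Y_j^*$ be the maxima of $X_i$ and $Y_i$ over $|i-j|\le3$. We have shown that (15) implies
$$X_j^2\le C\big(X_j^*Y_j^*+(Y_j^*)^2+1\big). \tag{16}$$

*Step 5. Conclusion.* By (13) and (16), for every $\delta>0$ there is $C_\delta$ such that $X_j\le\delta X_j^*+C_\delta$ for all $j$. Take $\delta\le2^{-3M-1}$ and iterate $r$ times:
$$X_j\le C\delta^r2^{M(j+3r)}+2C_\delta .$$
Letting $r\to\infty$ shows that $X_j$ is bounded. By (13), so is $Y_j$.

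On $U'$ we have $\omega_j=2^{js}$. Hence (12) gives $\nabla^lu,\nabla^lu_t\in L^2(U')$ for $l<s$. The box $U'$ does not depend on $s$, so this holds for all $l$. The equation then gives $\nabla^lu_{tt}\in L^2(U')$ for all $l$. By Sobolev embedding in $x$ and in $t$, the functions $\nabla^lu$ and $\nabla^lu_t$ are continuous. By the equation, so is $\nabla^lu_{tt}$. ∎

### 3.5. Solvability

Assume (I)–(III). Choose a sequence $\varepsilon\to0$ along which $u_\varepsilon\to u$ weakly-$*$ in $L^\infty(D)$.

Near a point with $\det K>0$, the interior Schauder estimates are uniform in $\varepsilon$. So $u$ is a $C^2$ solution there.

Near a point with $\det K=0$, assumption (C) allows us to use the form (10). Multiply $L_\varepsilon u_\varepsilon=0$ by $\zeta^2u_\varepsilon$, where $\zeta\ge0$ is a cutoff. Integrate by parts, treating the term with $a'$ as in Step 4. Using (2), (8) and the boundedness of $u_\varepsilon$, we get
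$$\int\zeta^2\big(\nu|\partial u_\varepsilon|_t^2+\varepsilon|\nabla u_\varepsilon|^2\big)\le C+C\int\zeta\big(|\partial u_\varepsilon|_t+\varepsilon|\nabla u_\varepsilon|\big).$$
Thus $\partial_tu_\varepsilon$ is locally bounded in $L^2$. It follows that $u,u_t\in L^2_{\rm loc}$ and $Lu=0$ in the sense of distributions near this point. Lemma 4 gives $u\in C^2$ there.

Hence $u\in C^2(D)$ solves (1). The estimate of Lemma 2 passes to the limit, so $u$ takes the values $g$ continuously on $\partial D$. Sufficiency is proved.

### 3.6. Necessity of (I) and (II)

**Lemma 5.** *Suppose that $\kappa$ does not vanish on a whole interval and that (I) or (II) fails. Then there are a closed ball $Q\subset\Omega$, a segment $J\subset(0,\beta)$ and a sequence of finite families $\{w_l\}$ of nonnegative functions in $C(\overline D)$ with the following properties.*

*(a) In each family $\sum_lw_l\le5$. For each family there is a segment $3I\subset J$ such that the $w_l$ vanish for $t\notin\operatorname{int}3I$, while in $\Omega\times\operatorname{int}3I$ they are $C^2$, satisfy $Lw_l\ge0$ and have bounded $\Delta_xw_l$.*

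*(b) Fix $H$. For families far enough along the sequence, there are no functions $u_l\in C^1(D)$ with $u_l\ge w_l$, $\sum_lu_l\le5$, and $|\nabla u_l|\le H$ on $Q\times J$.*

*Proof.* There are $J$, $\varepsilon_0>0$ and a sequence of segments $I$ with $3I\subset J$ and $|I|\to0$ such that
$$\lambda(I)\le R^{-2},\qquad\text{where }R=\exp\big(\varepsilon_0/\sqrt{\Lambda(I)}\big)\to\infty. \tag{17}$$
If (I) holds, this is the failure of (II). If (I) fails on some segment, we take $3I$ inside it, so that $\lambda(I)=0$.

Passing to a subsequence and renumbering the coordinates, we may assume that $|I|\int_IK_{11}\ge\Lambda(I)/n$. Let $e$ be a unit vector with $\int_{3I}|e|_t^2\,dt=\lambda(I)$.

Fix $N>0$ with $\nu^2N^2\varepsilon_0^2\ge24n$. Put $d=\sup_\Omega x_1$, and fix $x^*\in\Omega$ with $N(d-x_1^*)\le\frac14$. Let $Q\subset\Omega$ be a closed ball centred at $x^*$. With $\mu=N\log R$ and $p=2/\nu$, define for integers $0\le l\le\sqrt R$
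$$w_l(x,t)=\frac{\psi(t)^p\exp(\mu(x_1-d))}{\cosh\big(R\,e\cdot(x-x^*)-l\big)} . \tag{18}$$
The function $\psi$, positive inside $3I$ and zero elsewhere, is chosen below.

For $\Theta=\log w_l$ the mixed derivatives $\nabla\Theta_t$ vanish. By (2) and (B),
$$\frac{Lw_l}{w_l}\ge\Theta_{tt}+\sum k_{ij}\Theta_{x_ix_j}+\frac\nu2\big(\Theta_t^2+|\nabla\Theta|_t^2\big)-C .$$
Moreover,
$$\Theta_{tt}+\frac\nu2\Theta_t^2=p\frac{\psi''}\psi,\qquad\sum k_{ij}\Theta_{x_ix_j}\ge-\frac{R^2|e|_t^2}\nu,\qquad|\nabla\Theta|_t^2\ge\frac{\mu^2K_{11}}2-R^2|e|_t^2 .$$
Therefore
$$\frac{Lw_l}{w_l}\ge p\Big(\frac{\psi''}\psi+q\Big),\qquad q(t)=\frac{\nu^2}8\mu^2K_{11}(t)-C_1\big(1+R^2|e|_t^2\big),$$
where $C_1$ depends only on $L$ and $J$.

Let $\chi$ equal $1$ on $I$ and decrease linearly to $0$ at the ends of $3I$. Since $\mu^2\Lambda(I)=N^2\varepsilon_0^2$, (17) gives, for small $|I|$,
$$\int_{3I}(\chi'^2-q\chi^2)\,dt\le\frac2{|I|}-\frac3{|I|}+C_1(3|I|+1)<0 .$$
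So the first Dirichlet eigenvalue of $-d^2/dt^2-q$ on $3I$ is negative. Let $\psi$ be its positive eigenfunction, normalized by $\max\psi=\psi(t^*)=1$ and extended by zero. Then $\psi''+q\psi>0$ inside $3I$, so $Lw_l\ge0$ there. Also $\sum_{l\in\mathbb Z}1/\cosh(r-l)\le1+\pi<5$ for every real $r$. This proves (a).

For large $R$ the points $x^l=x^*+le/R$ lie in $Q$, and
$$w_l(x^l,t^*)\ge R^{-1/4}\exp(-\mu/\sqrt R)\ge\tfrac12R^{-1/4}.$$
If functions $u_l$ as in (b) existed, then for large $R$
$$u_l(x^*,t^*)\ge\tfrac12R^{-1/4}-HR^{-1/2}\ge\tfrac14R^{-1/4}.$$
There are at least $\sqrt R$ indices $l$, so $5\ge\frac14R^{1/4}$. This is false for large $R$. ∎

Suppose now that Problem D is solvable for every $g$.

If $\kappa=0$ on $[t_1,t_2]$, then $k$, $h$ and $a$ vanish there. For each $x\in\Omega$, equation (1) becomes an ordinary differential equation with $c\le0$. Hence
$$|u(x,t)|\le\max\big(|u(x,t_1)|,|u(x,t_2)|\big),\qquad t_1\le t\le t_2 .$$
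By continuity the same holds for $x\in\partial\Omega$, which is impossible for arbitrary $g$.

So, if (I) or (II) fails, Lemma 5 applies. By Lemma 1 and the closed graph theorem, the map $g\mapsto u$ is bounded from $C(\partial D)$ to $C^1(Q\times J)$. Let $u_l$ solve Problem D with data $w_l|_{\partial D}$. Lemma 1 in $D$ gives $u_l\ge0$ and $\sum u_l\le5$. Lemma 1 in $\Omega\times\operatorname{int}3I$ then gives $u_l\ge w_l$. The gradients of the $u_l$ on $Q\times J$ are bounded independently of the family. This contradicts Lemma 5(b).

### 3.7. Necessity of (III)

Assume again that Problem D is solvable for every $g$. Suppose that $\int_0^{\beta/2}t\kappa\,dt=\infty$; the upper base is treated symmetrically.

Fix $x_0\in\Omega$, and put $r=\operatorname{dist}(x_0,\partial\Omega)$ and $\rho=|x-x_0|^2$. Let $u$ solve Problem D with $g=2\rho$, and let $z=u-\rho$. Then $Lz\le-2\nu\kappa+C$, and $z=\rho$ on $\partial D$. For all small $t_1$, continuity gives
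$$z\ge-r^2/4\quad\text{and}\quad z(x_0,t)\le r^2/4\qquad\text{for }t\le t_1 .$$

For $0<t_0<t_1/2$, let $f''=-\kappa$ on $[t_0,t_1]$ with $f(t_0)=f(t_1)=0$. Then $f\ge0$, and
$$f(t_1/2)\ge\tfrac12\int_{t_0}^{t_1/2}(t-t_0)\kappa\,dt\to\infty\qquad\text{as }t_0\to0 .$$
Choose $t_0$ so that $\max f\ge r^2/\nu$. Put $f_1=f/\max f$ and $w=r^2f_1^2$. Then
$$Lw\ge r^2\big(2f_1f_1''+2f_1'^2-2Bf_1|f_1'|-\sup|c|\big)\ge-2\nu\kappa-C .$$
Thus $L(w-z)\ge-C$, with $C$ independent of $t_0$ and $t_1$.

On the boundary of $\Omega\times(t_0,t_1)$ we have $w-z\le r^2/4$. Apply Lemma 1 and evaluate at $(x_0,t)$, where $f_1(t)=1$. This gives $\frac34r^2\le\frac14r^2+Ct_1$, which is false for small $t_1$. The proof of Theorem 1 is complete. ∎

### 3.8. Proof of Theorem 2

Assume (I) and (II), and let $u$ be a distribution with $Lu$ smooth in an open subset of $D$. The planes $t=\mathrm{const}$ are noncharacteristic. By the theorem on partial hypoellipticity [21, Theorem B.2.9], $u$ and $u_t$ therefore belong, near each point of this subset, to $L^2_tH_x^{-N}$ for some $N$. Lemma 4 applies, and differentiating the equation in $t$ gives $u\in C^\infty$.

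Conversely, let $L$ be hypoelliptic. Then $\kappa$ cannot vanish on an interval. Otherwise $L$ would be an ordinary differential operator in $t$ there, and a nonzero local solution could be multiplied by a discontinuous function of $x$.

Suppose that (I) or (II) fails, and take the families of Lemma 5. Let $u_{l,\varepsilon}$ be the functions of §3.2 with $g=w_l$. For a fixed family, $L_\varepsilon w_l\ge-C\varepsilon$ in $\Omega\times\operatorname{int}3I$. Lemma 1 gives $u_{l,\varepsilon}\ge w_l-C\varepsilon$ and $\sum_lu_{l,\varepsilon}\le5$.

Weak-$*$ limits $u_l$, taken along a common subsequence, are bounded distribution solutions of (1). They are therefore smooth, and they satisfy $u_l\ge w_l$ and $\sum u_l\le5$. The closed graph theorem, applied to the Banach space of bounded solutions, bounds $\nabla u_l$ on $Q\times J$ independently of the family. This contradicts Lemma 5(b). ∎

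**Remark.** Assumption (B) cannot be removed from Theorem 1. Take
$$\beta=2,\quad s=t-1,\quad r=200^{-2},\quad\Omega=(0,r),\quad L=\partial_t^2+s^4\partial_x^2+\partial_x,\quad g=x/r .$$
Then (A), (C) and (I)–(III) hold with $K=s^4$. In $G=\{\varepsilon<x<r,\ s^4<x^{3/2}\}$ put
$$w=\tfrac12+100\sqrt x-s^4x^{-3/2}-\varepsilon/x .$$
Let $\sigma=s^2/x$. Since $s^4/x\le1/200$ in $G$,
$$\sqrt x\,Lw\ge50-12\sigma+\tfrac32\sigma^2-\tfrac1{200}\big(25+\tfrac{15}4\sigma^2\big)>0 .$$
A solution $u$ of Problem D would be nonnegative and would satisfy $u\ge w$ on $\partial G$. Lemma 1 does not use (B), so $u\ge w$ in $G$. Letting $\varepsilon\to0$ gives $u(x,1)\ge\frac12$ for all $x\in(0,r)$, which contradicts $u(0,1)=0$.
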